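# Limits of convexity for joint probabilistic constraints with a decision-independent copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen and Lisser study joint probabilistic constraints with normal mean-variance mixture rows, linked by an Archimedean copula that does not depend on the decision. We determine when "Archimedean" can be dropped. Our rows have proportional positive definite scale matrices and mixing variables bounded away from $0$ and $\infty$. With $n\ge2$ variables and $K\ge2$ rows there are three regimes. If $n\le3$, convexity can fail at probability levels arbitrarily close to one, even for normal rows with arbitrarily small means. If $4\le n\le K$, convexity at high levels is guaranteed up to a finite critical size of the normalized means, which lies between $K^{-6/n}/30$ and $C_nK^{-1/(n-2)}$. If $n\ge4$ and $n>K$, it holds for all means.

*Keywords:* Probabilistic constraints, Copulas, Normal mean-variance mixtures, Eventual convexity, Unions of balls

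## 1. Introduction

Consider the program

$$\min\ c^Tx\quad\text{subject to}\quad P(x):=\mathbb P\{Vx\le D\}\ge p,\quad x\in Q. \tag{1}$$

Here $Q\subset\mathbb R^n$ is convex, $D\in\mathbb R^K$, the random matrix $V$ has rows $v_1,\dots,v_K$, and $n,K\ge2$. Put $M(p)=\{x\in\mathbb R^n:P(x)\ge p\}$. The constraint is *eventually convex* if $M(p)$ is convex for all $p$ close enough to one.

### 1.1. Survey of literature

Henrion and Strugarek proved eventual convexity for independent normal rows [4] and brought copulas into the subject [5]. Van Ackooij and de Oliveira [11] treated separable constraints with Archimedean copulas. Van Ackooij and Malick [12] treated jointly elliptical data, and Laguel et al. [6] extended both approaches.

Cheng, Houda and Lisser [2] studied (1) with elliptical rows and a fixed Archimedean copula. Nguyen and Lisser [9, Theorem 2.4] carried this model over to mean-variance mixtures, replacing each mixing variable by a point of its support. Later papers consider decision-dependent Gumbel–Hougaard copulas and further skewed distributions [10, 13, 14].

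For dependent rows, these results assume joint ellipticity, a particular family of copulas, or a generalized concavity property of the copula. We assume none of these.

Two geometric ideas below are borrowed. Integrating out two dimensions of a ball is the device used by Bezdek and Connelly [1]. Bounding the size of faces by packing disjoint normal cones follows Nazarov [8], and our cones are spherical analogues of cells in Edelsbrunner's decomposition of a union of balls [3].

### 1.2. How far can the Archimedean assumption be relaxed?

**Definition 1.1.** A *model* consists of a vector $D$ and rows

$$v_i=\mu_i+W_i\gamma_i+\sqrt{W_i}\,\xi_i$$

with the following properties.

1. Each $\xi_i$ has law $N(0,\Sigma_i)$, and the $\Sigma_i$ are positive multiples of one positive definite matrix. The $\xi_i$ need not be jointly normal.
2. The vector $W=(W_i)$ is independent of $(\xi_i)$, and $0<t_{i,\min}\le W_i\le t_{i,\max}<\infty$.
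3. The vector $X(x)=\big(\xi_i^Tx/\sqrt{x^T\Sigma_ix}\big)_{i\le K}$ has the same copula for all $x\ne0$.

The *size of the means* is

$$\Lambda=\max_i\ \max_{t_{i,\min}\le w\le t_{i,\max}}\frac{\|\Sigma_i^{-1/2}(\mu_i+w\gamma_i)\|}{\sqrt{t_{i,\min}}}.$$

Let $\Lambda^*(n,K)$ be the infimum of $\Lambda$ over the models that are not eventually convex, with $\inf\emptyset=\infty$.

Proposition 2.1 shows that the $\Sigma_i$ are automatically proportional when the copula is Archimedean and is not the product copula.

**Theorem 1.2.**

(a) *If $n\in\{2,3\}$, then $\Lambda^*(n,K)=0$.*

(b) *If $4\le n\le K$, then, with a finite constant $C_n$ depending only on $n$,*

$$\tfrac1{30}K^{-6/n}\ \le\ \Lambda^*(n,K)\ \le\ C_nK^{-1/(n-2)}.$$

(c) *If $n\ge4$ and $n>K$, then $\Lambda^*(n,K)=\infty$.*

*The upper bounds in* (a) *and* (b) *come from models with normal rows.*

Thus all models are eventually convex exactly when $n\ge\max(K+1,4)$. For $n\ge4$, an absolute bound on $\Lambda$ suffices for up to $2^n$ rows, but in no dimension does a positive bound suffice for all $K$.

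Section 2 proves the convexity statements, and Section 3 constructs the examples.

## 2. Decision-independent copulas in linear programming

### 2.1. Preliminaries

**Proposition 2.1.** *Let $\xi_i\sim N(0,\Sigma_i)$ with arbitrary positive definite $\Sigma_i$. Suppose the copula of $X(x)$ is constant on a nonempty open set. Then it is constant on $\mathbb R^n\setminus\{0\}$. Moreover, $\Sigma_i$ and $\Sigma_j$ are proportional if $X_i,X_j$ are correlated, or if the copula is Archimedean and is not the product copula.*

*Proof.* The moments of $X(x)$ are analytic on the connected set $\mathbb R^n\setminus\{0\}$. They determine its law, because the marginals are normal. This gives the first claim.

Put $q_i=x^T\Sigma_ix$ and suppose $q_i,q_j$ are not proportional. The polynomial $(\mathbb E X_i^kX_j^l)^2q_i^kq_j^l$ is the square of $\mathbb E(\xi_i^Tx)^k(\xi_j^Tx)^l$. Since $q_i,q_j$ are irreducible over $\mathbb R$, we get $\mathbb E X_i^kX_j^l=0$ for odd $k$. Hence $(X_i,X_j)$ and $(-X_i,X_j)$ have the same law, and the pair is uncorrelated.

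Its copula satisfies $C(u,v)+C(1-u,v)=v$, so $C(1/2,v)=v/2$. An Archimedean $C$ is associative, which gives $C(u/2,v)=C(u,v)/2$. These relations imply $C(u,v)=uv$ for dyadic $u$, hence for all $u$. By associativity the full copula is the product. ∎

Rescaling the $W_i$ and the rows, and changing $x$ linearly, we may assume

$$\Sigma_i=I,\qquad 1\le W_i\le T_i:=t_{i,\max}/t_{i,\min},\qquad \|m_i(w)\|\le\Lambda\quad(1\le w\le T_i),$$

where $m_i(w)=\mu_i+w\gamma_i$. Put $T=\max_iT_i$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and let $F$ be the distribution function of $X(x)$. For $x\ne0$,

$$P(x)=\mathbb E\,F(g(x,W)),\qquad g_i=\frac{y_i(x,W_i)}{\sqrt{W_i}\,\|x\|},\qquad y_i(x,w)=D_i-m_i(w)^Tx. \tag{2}$$

For $t\in(0,\infty)^K$ write $t_i=e^{\ell_i}$, $t_*=\min_it_i$ and $H(\ell)=F(t)$. Derivatives of $H$ are taken in $\ell$, in the sense of distributions.

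Fix $N\le n$ and let $Z_i\in\mathbb R^N$ consist of the first $N$ coordinates of $\xi_i$. Let $\theta$ be uniform on $S^{N-1}$ and independent of $Z$. Averaging property 3 over $x=(\theta,0)$ gives

$$H=\mathbb E\,H_Z,\qquad H_Z(\ell)=\mathbb P_\theta\{Z_i^T\theta\le t_i\text{ for all }i\}. \tag{3}$$

So $1-H_Z$ is the measure of a union of $K$ spherical caps. Each $R_i=\|Z_i\|$ has law $\chi_N$.

**Lemma 2.2.** *Let $A_0,A_1,t_0\ge0$. Suppose that for all $h\in[-1,1]^K$,*

$$\partial_h^2H\le(A_0+A_1t_*^2)\sum_i\partial_iH\qquad\text{on }\{t_*>t_0\}. \tag{4}$$

*If $b>t_0\sqrt T$ and*

$$\Lambda^2\big(2+4A_0+4A_1(b+2\Lambda)^2\big)<b^2, \tag{5}$$

*then $M(p)$ is convex for every $p>\Phi(b+2\Lambda)$.*

*Proof.* Consider the convex set

$$\Omega=\{x:y_i(x,w)\ge b\|x\|\text{ for all }i\text{ and all }w\in[1,T_i]\}.$$

If $0\ne x\notin\Omega$, some $g_i$ is below $b+2\Lambda$ for every value of $W$. If $0\notin\Omega$, then $P(0)=0$. Hence $M(p)\subset\Omega$, and it suffices to prove that $P$ is quasi-concave on $\Omega$.

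If $0\in\Omega$, then $D\ge0$, so $P(\lambda x)\ge P(x)$ for $\lambda\in[0,1]$. This settles segments through the origin.

Convolve $H$ with a smooth probability density supported in $[-\eta,\eta]^K$, and add $\eta\sum_i\ell_i$. The resulting function $H^\eta$ has positive partial derivatives. It satisfies (4) on $\{t_*>e^\eta t_0\}$ with $e^{2\eta}A_1$ in place of $A_1$. Put $P^\eta=\mathbb EH^\eta(\log g)$.

Fix $x\in\Omega\setminus\{0\}$ and a unit vector $u$. Set

$$b'=\min_{i,w}\frac{y_i(x,w)}{\|x\|},\qquad \alpha_i=-\frac{\|x\|\,m_i(W_i)^Tu}{y_i(x,W_i)},\qquad\alpha=\frac{x^Tu}{\|x\|},\qquad h_i=\alpha_i-\alpha.$$

Then $b'\ge b$, $|\alpha_i|\le\Lambda/b'$ and $b'/\sqrt T\le\min_ig_i\le b'+2\Lambda$. Differentiation gives

$$\|x\|\,\partial_uP^\eta=\mathbb E\sum_ih_i\,\partial_iH^\eta,\qquad
\|x\|^2\partial_u^2P^\eta=\mathbb E\Big[\partial_h^2H^\eta+\sum_i(2\alpha^2-\alpha_i^2-1)\,\partial_iH^\eta\Big].$$

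If $\partial_uP^\eta=0$, then $\alpha$ is a weighted average of the $\alpha_i$. Therefore $|\alpha|\le\Lambda/b'$ and $|h_i|\le2\Lambda/b'$. By (4) and (5), $\partial_u^2P^\eta<0$ once $\eta$ is small, with a bound on $\eta$ independent of $x$ and $u$.

So $P^\eta$ has no interior minimum on a segment in $\Omega\setminus\{0\}$. Letting $\eta\to0$ proves quasi-concavity. ∎

### 2.2. Joint chance constraints with fewer rows than variables

Write $B(z,w)=\{y:\|y-z\|^2<w\}$. The second argument is the *squared* radius, and the ball is empty if $w\le0$.

**Lemma 2.3.** *Let $d\ge3$, and let $\Pi\subset\mathbb R^d$ be defined by at most $d-1$ linear inequalities. If $\omega$ is uniform on $S^{d-1}$, then $r^{d-2}\,\mathbb P\{r\omega\in\Pi\}$ is nondecreasing in $r>0$.*

*Proof.* This continuous function is a constant multiple of $\mathcal V'(r^2)$, where $\mathcal V(w)=\operatorname{vol}(\Pi\cap B(0,w))$. We show that $\mathcal V$ is convex.

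If the normals span at most $d-2$ dimensions, then $\Pi=\Pi'\times\mathbb R^2$. In this case $\mathcal V(w)=\pi\int_{\Pi'}(w-\|y\|^2)_+\,dy$, which is convex.

Otherwise $\Pi=(a+\mathcal C)\times\mathbb R$ for a cone $\mathcal C\subset\mathbb R^{d-1}$. Use polar coordinates $a+s\nu$ in the first factor. We have $\|a+s\nu\|^2=(s-s_0)^2+w_0$, where $s_0=-a^T\nu$ and $w_0=\|a\|^2-s_0^2$. The direction $\nu$ contributes

$$\iint_{(s-s_0)^2+v^2<w-w_0}s_+^{d-2}\,ds\,dv=\frac12\int_0^{(w-w_0)_+}\!\!\int_0^{2\pi}(s_0+\sqrt u\cos\varphi)_+^{d-2}\,d\varphi\,du.$$

Since $d\ge3$, the inner integral is a nonnegative, even, convex function of $\sqrt u$. It is therefore nondecreasing in $u$, so each contribution is convex in $w$. ∎

**Theorem 2.4.** *Let $n\ge\max(K+1,4)$. In every model, $M(p)$ is convex for $p>\Phi\big((2+\sqrt{4K+2})\Lambda\big)$.*

*Proof.* Use (3) with $N=\max(K+1,4)$. If $t_i>R_i$, then $\partial_iH_Z=0$. If $t_i<R_i$, put $e=Z_i/R_i$ and $r=(R_i^2/t_i^2-1)^{1/2}$. Given $Z_i^T\theta=t_i$, we have $\theta=(t_i/R_i)(e+r\omega)$ with $\omega$ uniform on the unit sphere of $e^\perp$. Consequently

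$$\partial_iH_Z=\mathrm{const}\cdot(t_i/R_i)^{N-2}\,r^{N-3}\,\mathbb P\{r\omega\in\Pi\},$$

where $\Pi=\{y\in e^\perp:Z_j^T(e+y)\le R_it_j/t_i\text{ for }j\ne i\}$.

This expression is nondecreasing in $t_j$, so $\partial_{ij}H\ge0$ for $j\ne i$. Multiplying $t$ by a factor greater than one fixes $\Pi$ and decreases $r$. Lemma 2.3 with $d=N-1$ then gives $\sum_j\partial_{ij}H\le(N-2)\partial_iH$. For $h\in[-1,1]^K$ we obtain

$$\partial_h^2H=\sum_ih_i^2\sum_j\partial_{ij}H-\sum_{i<j}(h_i-h_j)^2\partial_{ij}H\le K\sum_i\partial_iH.$$

Apply Lemma 2.2 with $A_0=K$ and $A_1=t_0=0$. ∎

### 2.3. Joint chance constraints with any number of rows

When $K\ge n$, Lemma 2.3 no longer applies. We instead bound the total effect of the intersections of pairs of cap boundaries.

**Theorem 2.5.** *Let $n\ge4$. There is $p^*<1$, depending only on $n,K,T$, such that $M(p)$ is convex for $p>p^*$ in every model with $\Lambda\le K^{-6/n}/30$.*

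*Proof.* Use (3) with $N=n$, fix $h\in[-1,1]^K$, and put $r_i=(1-t_i^2/R_i^2)^{1/2}$ when $R_i>t_i$. Below, "large" depends only on $n$ and $K$. There are four steps.

(i) For every positive continuous function $\rho$ of $t$,

$$\partial_h^2H_Z\le\sum_i\partial_iH_Z+\frac{2n^2}{\rho^4}(1-H_Z)+\frac{nK}\pi\rho^{n-4}\sum_{i:R_i>t_i}\frac1{r_i}.$$

(ii) For large $t_*$, we have $\partial_h^2H\le\sum_i\partial_iH+3e^2K^{8/n}t_*^4(1-H)$.

(iii) For large $t_*$, we have $t_*^2(1-H)\le9K^{4/n}\sum_i\partial_iH$.

(iv) Lemma 2.2 applies.

*Proof of (i).* The inequality is preserved, as an inequality of distributions, under limits of matrices with fixed row norms. We may therefore assume that any two or three rows are linearly independent.

Fix $t$, put $a_i=Z_i/t_i$, and let $G(s)=\mathbb P_\theta\{a_k^T\theta\le s_k\text{ for all }k\}$. At $s=\mathbf 1$,

$$\partial_iH_Z=G_i,\qquad\partial_{ij}H_Z=G_{ij}+\delta_{ij}G_i.$$

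We have $G_i=0$ for $s_i>\|a_i\|$. For $0<s_i<\|a_i\|$, conditioning on $a_i^T\theta$ gives

$$G_i(s)=\mathrm{const}\cdot(\|a_i\|^2-s_i^2)^{\frac{n-3}2}\,\Psi_i\bigg(\Big(\frac{s_j-s_i\,a_i^Ta_j/\|a_i\|^2}{\sqrt{\|a_i\|^2-s_i^2}}\Big)_{j\ne i}\bigg). \tag{6}$$

Here $\Psi_i$ is the distribution function of $(a_j^T\omega/\|a_i\|)_{j\ne i}$, with $\omega$ uniform on the unit sphere of $a_i^\perp$.

Since $n\ge4$, each of these variables has a bounded density on a bounded interval. So $\Psi_i$ is Lipschitz, and it is locally constant in any argument lying outside its interval. It is $C^1$ unless an argument is an endpoint. Thus $G_i$ is continuous, with gradient $O((\|a_i\|^2-s_i^2)^{-1/2})$. The second derivatives of $H_Z$ are therefore locally integrable functions, and it suffices to prove (i) almost everywhere.

Put $w_i=\|a_i\|^2-1$ and $k_{ij}=a_i^Ta_j-1$. Differentiating (6) at $s=\mathbf1$ gives

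$$w_iG_{ii}=-(n-3)G_i-\sum_{j\ne i}k_{ij}G_{ij}.$$

Hence

$$\partial_h^2H_Z\le\sum_iG_i+\sum_{i<j}E_{ij},\qquad E_{ij}=G_{ij}\Big[2h_ih_j-k_{ij}\Big(\frac{h_i^2}{w_i}+\frac{h_j^2}{w_j}\Big)\Big]. \tag{7}$$

The sum runs over the pairs for which $\mathcal S_{ij}=\{\theta\in S^{n-1}:a_i^T\theta=a_j^T\theta=1\}$ is a sphere of positive radius $\rho_{ij}$.

Let $\mathcal S_{ij}^\circ$ be the part of $\mathcal S_{ij}$ where all other constraints hold strictly, and let $f_{ij}$ be its relative measure. Let $\vartheta_{ij}$ be the angle between $a_i$ and $a_j$, and put $\Delta=\|a_i\|\|a_j\|\sin\vartheta_{ij}$. A planar projection of $\theta$ has density $\frac{n-2}{2\pi}(1-\|q\|^2)^{(n-4)/2}$ on the unit disc, so

$$G_{ij}=\frac{n-2}{2\pi\Delta}\,\rho_{ij}^{n-4}f_{ij}.$$

For $\theta\in\mathcal S_{ij}$ we have $w_i=\|a_i-\theta\|^2$ and $k_{ij}=(a_i-\theta)^T(a_j-\theta)$. Thus $k_{ij}^2\le w_iw_j$, and

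$$\Delta^2=(1+w_i)(1+w_j)-(1+k_{ij})^2\ge w_i+w_j-2k_{ij}.$$

The bracket in (7) is at most $2(1-k_{ij}/\sqrt{w_iw_j})$ if $k_{ij}\ge0$, and at most $2+(w_i+w_j)/\sqrt{w_iw_j}$ otherwise. In both cases it is at most $2\Delta^2/\sqrt{w_iw_j}$. Since $r_i=\sqrt{w_i}/\|a_i\|$,

$$E_{ij}\le\frac{n-2}\pi\,f_{ij}\,\rho_{ij}^{n-4}\,\frac{\sin\vartheta_{ij}}{r_ir_j}. \tag{8}$$

For $\theta\in\mathcal S_{ij}$, the number $r_i$ is the sine of the angle between $\theta$ and $a_i$, while $\rho_{ij}$ is the distance from $\theta$ to $\operatorname{span}(a_i,a_j)$. Therefore

$$\rho_{ij}\le\min(r_i,r_j),\qquad\sin\vartheta_{ij}\le r_i+r_j. \tag{9}$$

Now let $\mathcal C_{ij}$ be the set of points

$$y=s\theta+\lambda\frac{a_i}{\|a_i\|}+\lambda'\frac{a_j}{\|a_j\|},\qquad\theta\in\mathcal S_{ij}^\circ,\quad s,\lambda,\lambda'>0,\quad s+\lambda+\lambda'<1.$$

For such $y$, the point $\theta$ is the unique maximizer of $y^T\theta'$ over $\mathcal A=\{\theta'\in S^{n-1}:a_k^T\theta'\le1\text{ for all }k\}$. Hence the sets $\mathcal C_{ij}$ are disjoint. Also $\|y\|<1$, and $y/\|y\|\ne\theta$ forces $y/\|y\|\notin\mathcal A$. Their total volume is thus at most $(1-H_Z)|S^{n-1}|/n$.

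Polar coordinates in $\operatorname{span}(a_i,a_j)^\perp$ give

$$\operatorname{vol}\mathcal C_{ij}=f_{ij}\,|S^{n-3}|\,\rho_{ij}^{n-2}\sin\vartheta_{ij}\int_0^1s^{n-3}\frac{(1-s)^2}2\,ds.$$

The integral is $1/(n(n-1)(n-2))$, and $|S^{n-1}|=2\pi|S^{n-3}|/(n-2)$. It follows that

$$\sum_{i<j}f_{ij}\,\rho_{ij}^{n-2}\sin\vartheta_{ij}\le2\pi(n-1)(1-H_Z). \tag{10}$$

By (8)–(10), the pairs with $\rho_{ij}\ge\rho$ contribute at most $2n^2\rho^{-4}(1-H_Z)$ in total. By (8) and (9), each remaining pair contributes at most $\frac n\pi\rho^{n-4}(r_i^{-1}+r_j^{-1})$. This proves (i).

*Proof of (ii).* The $\chi_n$ density is $c_nR^{n-1}e^{-R^2/2}$, with $c_n=2^{1-n/2}/\Gamma(n/2)$. As $t_i\to\infty$,

$$\mathbb E[r_i^{-1};R_i>t_i]=c_ne^{-t_i^2/2}\int_0^\infty(t_i^2+v^2)^{\frac{n-1}2}e^{-v^2/2}\,dv\sim\pi c_nt_i^n\bar\Phi(t_i).$$

The function $t^n\bar\Phi(t)$ is eventually decreasing, and $\bar\Phi(t_*)\le1-H$. For large $t_*$, the last term in (i) therefore has expectation at most

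$$2nc_nK^2(\rho t_*)^n\rho^{-4}(1-H).$$

Choose $(\rho t_*)^2=(n/e)K^{-4/n}$. Stirling's bound gives $c_n(n/e)^{n/2}\le\sqrt{n/\pi}$, so this expectation is at most $n^2\rho^{-4}(1-H)$. Finally, $3n^2\rho^{-4}=3e^2K^{8/n}t_*^4$.

*Proof of (iii).* Put $d=n-1$ and $L=4d+8\log K\le4dK^{2/d}$. Let $\mathcal G$ be the event $\{\max_iR_i^2\le t_*^2+L\}$.

The pair $(Z_i^T\theta,R_i^2)$ has the law of $(g,g^2+\chi_d^2)$, with $g$ standard normal and independent of $\chi_d^2$. Given $g>t_*$, the variable $g^2-t_*^2$ is stochastically smaller than $\chi_2^2$, because $e^{t^2/2}\bar\Phi(t)$ decreases. Bound the measure of each cap by that of the longest row at threshold $t_*$. This gives

$$\mathbb E[1-H_Z;\mathcal G^c]\le K^2\bar\Phi(t_*)\,\mathbb P\{\chi^2_{d+2}>L\}\le K^2\bar\Phi(t_*)\,2^{\frac{d+2}2}e^{-L/4}\le\tfrac12(1-H). \tag{11}$$

On $\mathcal G$, suppose the union of caps is nonempty, and let $\alpha$ be the largest angular radius. Then $\alpha^2\le\tan^2\alpha\le L/t_*^2$. Let $v(\cdot)$ be the measure of a cap as a function of its radius, and define $\alpha'$ by $v(\alpha')=1-H_Z\le Kv(\alpha)$.

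Lévy's isoperimetric inequality [7, Section 2.1] states that the $\varepsilon$-neighbourhood of a set of measure $v(\alpha')$ has measure at least $v(\alpha'+\varepsilon)$. Replacing $t$ by $e^{-s}t$ increases the radius of each nonempty cap by at least $s\cot\alpha+o(s)$. Thus, almost everywhere,

$$\sum_i\partial_iH_Z\ge v'(\alpha')\cot\alpha.$$

As $t_*\to\infty$, uniformly on $\mathcal G$, we have $\alpha'\le(1+o(1))K^{1/d}\alpha$ and $v'(\alpha')\sim d\,v(\alpha')/\alpha'$. Hence

$$\sum_i\partial_iH_Z\ge(1-o(1))\frac{d\,t_*^2}{K^{1/d}L}(1-H_Z)\ge\frac{1-o(1)}4K^{-3/d}\,t_*^2\,(1-H_Z).$$

Take expectations, and use (11) and $3/d\le4/n$.

*Proof of (iv).* Since $27e^2<200$, inequality (4) holds with $A_0=1$, $A_1=200K^{12/n}$ and some $t_0=t_0(n,K)$. We have $4A_1\Lambda^2\le8/9$, so (5) holds for all large $b$. ∎

## 3. Non-convex examples

### 3.1. Reduction to unions of Euclidean balls

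Put $d=n-1$ and $\kappa=\frac12(2\pi)^{-d/2}$. Let $\zeta_1,\dots,\zeta_{K-1}:\mathbb R\to\mathbb R^d$ be bounded measurable functions vanishing outside $[0,3]$, and let $\zeta_K=0$. Define the continuous function

$$U(\sigma,\tau)=\kappa\int_{\mathbb R}e^{-a/2}\operatorname{vol}\Big(B(0,a-\tau)\cup\bigcup_{j<K}B(\zeta_j(a),a-\sigma)\Big)\,da.$$

The constant is chosen so that

$$\kappa\int_{\mathbb R}e^{-a/2}\operatorname{vol}B(0,a-\sigma)\,da=e^{-\sigma/2}. \tag{12}$$

For $q,v\in\mathbb R^2$ and $\Lambda>0$, put

$$\psi(v)=U\Big(q+v-\frac{(v_2-v_1)^2}{4\Lambda^2}(1,1)\Big).$$

**Lemma 3.1.** *If $\max(\psi(v),\psi(-v))<U(q)$, then some model with normal rows and means of size $\Lambda$ is not eventually convex.*

*Proof.* We (i) build the matrix, (ii) compute its tail, and (iii) find two feasible points with an infeasible midpoint.

*Proof of (i).* Let $R\sim\chi_n$, and let $O$ be an independent uniformly distributed orthogonal matrix. Set

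$$u_j=\frac{(\zeta_j(R^2-\lfloor R\rfloor^2),\,R)}{\|(\zeta_j(R^2-\lfloor R\rfloor^2),\,R)\|},\qquad\xi_j=R\,Ou_j.$$

Given $R$, each $\xi_j$ is uniform on the sphere of radius $R$. Hence $\xi_j\sim N(0,I)$. For a unit vector $x$ we have $X_j=u_j^TY$, where $Y=RO^Tx$ is standard normal and $\|Y\|=R$. So the law of $X(x)$ does not depend on $x$.

Complete the model with $W_j=1$, $\gamma_j=0$, $D=\mathbf1$, $\mu_j=0$ for $j<K$, and $\mu_K=-\Lambda e_1$.

*Proof of (ii).* Let $z\to\infty$ through the integers. Take positive thresholds with $t_j^2=z^2+\tau_j+o(1)$, where $\tau_j=\sigma$ for $j<K$ and $\tau_K=\tau$. We claim that

$$\frac{1-F(t)}{\bar\Phi(z)}\longrightarrow U(\sigma,\tau). \tag{13}$$

Write $Y=(y,g)$ and $a=R^2-z^2$. On $\{g>0\}$, the density of $(y,a)$ is

$$\frac{(2\pi)^{-n/2}e^{-(z^2+a)/2}}{2\sqrt{z^2+a-\|y\|^2}}.$$

After division by $\bar\Phi(z)$ it converges to $\kappa e^{-a/2}$, uniformly on compact sets. On such sets, for large $z$, we have $\zeta_j(R^2-\lfloor R\rfloor^2)=\zeta_j(a)$ and

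$$X_j=\frac{Rg+\zeta_j(a)^Ty}{\sqrt{R^2+\|\zeta_j(a)\|^2}}>0,\qquad X_j^2=z^2+a-\|y-\zeta_j(a)\|^2+o(1).$$

So the indicator of $\{X_j>t_j\}$ converges almost everywhere to that of $\{y\in B(\zeta_j(a),a-\tau_j)\}$.

The total normalized mass of the first event is $\bar\Phi(t_j)/\bar\Phi(z)\to e^{-\tau_j/2}$. By (12), this is the whole mass of the limiting set. Hence no mass of these events escapes from compact sets or remains in $\{g\le0\}$. This proves (13).

*Proof of (iii).* Consider the affine map

$$x_z(u,s)=\frac{s}{2\Lambda z^2}\,e_1+\Big(\frac1z-\frac u{2z^3}\Big)e_2.$$

At $x_z(u,s)$, the thresholds in (2) satisfy

$$g_j^2=z^2+u-\frac{s^2}{4\Lambda^2}+o(1)\quad(j<K),\qquad g_K^2=g_1^2+s+o(1).$$

Choose

$$s_0=q_2-q_1,\qquad u_0=q_1+\frac{s_0^2}{4\Lambda^2},$$

$$s_\pm=s_0\pm(v_2-v_1),\qquad u_\pm=u_0\pm\Big(v_1+\frac{s_0(v_2-v_1)}{2\Lambda^2}\Big).$$

By (13), $(1-P)/\bar\Phi(z)$ tends to $\psi(\pm v)$ at $x_z(u_\pm,s_\pm)$, and to $U(q)$ at their midpoint. Take $\lambda$ strictly between $\max(\psi(v),\psi(-v))$ and $U(q)$. Then $M(1-\lambda\bar\Phi(z))$ is non-convex for every large integer $z$. ∎

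### 3.2. Large means case

The first configuration confines a growing ball to a tunnel. This needs $n$ rows, one more than Theorem 2.4 allows.

**Theorem 3.2.** *If $4\le n\le K$, some model with normal rows is not eventually convex.*

*Proof.* Let $b_1,\dots,b_d$ be unit vectors forming a regular simplex centred at the origin in a hyperplane of $\mathbb R^d$. Repeat one of them if $K-1>d$.

The set $\Pi=\{y:b_j^Ty\le1\text{ for all }j\}$ is the product of a bounded simplex and a line. So $\mathcal V(w)=\operatorname{vol}(\Pi\cap B(0,w))$ is positive for $w>0$ and is $O(\sqrt w)$. Consequently $\mathcal V(2w)<2\mathcal V(w)$ for some $w>0$, which we fix.

Put $J=L^2-2L$ and

$$\mathcal V_L(s)=\operatorname{vol}\Big(B(0,s)\setminus\bigcup_jB(Lb_j,J)\Big).$$

A point $y$ lies outside $B(Lb_j,J)$ exactly when $b_j^Ty\le1+\|y\|^2/(2L)$. Thus $\mathcal V_L\to\mathcal V$ as $L\to\infty$. Fix $L$ with $J>2w$ and $\mathcal V_L(2w)<2\mathcal V_L(w)$.

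Let $\zeta_j=Lb_j$ on $[0,\eta]$ and $\zeta_j=0$ elsewhere. As $\eta\to0$, locally uniformly on $\{\tau>\sigma\}$,

$$U(\sigma,\tau)=e^{-\sigma/2}+\eta\,U_1(\sigma,\tau)+o(\eta).$$

Here $U_1$ is continuous, and $U_1(-J,\tau)=\mathrm{const}+\kappa\mathcal V_L(-\tau)$. Take

$$q=(-J,-w),\qquad v=\big(-\eta\kappa e^{-J/2}\mathcal V_L(2w),\ w\big).$$

For both signs,

$$U(q\pm v)-U(q)=\eta\kappa\big(\tfrac12\mathcal V_L(2w)-\mathcal V_L(w)\big)+o(\eta).$$

Fix $\eta$ so that both differences are negative. By continuity, Lemma 3.1 applies for all large $\Lambda$. ∎

### 3.3. Small means case

For small means we need a sharper bend in $U$. We obtain it by making balls touch at the same value of $(\sigma,\tau)$ for a whole interval of values of $a$.

**Theorem 3.3.** *There is a model with normal rows and means of size $\Lambda$ that is not eventually convex in each of the following cases:*

(i) *$n\in\{2,3\}$, $K\ge2$, and $\Lambda>0$ is arbitrary;*

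(ii) *$n\ge4$, $K$ is large enough in terms of $n$, and $\Lambda=C_nK^{-1/(n-2)}$ for a suitable $C_n$.*

*Proof.* Positive constants $c,C$ below depend only on $n$. Let $q=(0,1)$ and $L(a)=\sqrt a+\sqrt{a-1}$. For unit vectors $b_j$ to be chosen, set $\zeta_j(a)=L(a)b_j$ on $[2,3]$ and $\zeta_j=0$ elsewhere.

For $a\in[2,3]$, the central ball overlaps each outer ball to depth $(\delta_a)_+$, where

$$\delta_a(\sigma,\tau)=\sqrt{a-\sigma}+\sqrt{a-\tau}-L(a).$$

We have $\delta_a(q)=0$ and

$$\delta_a(q\pm v)=\mp\Big(\frac{v_1}{2\sqrt a}+\frac{v_2}{2\sqrt{a-1}}\Big)+O(\|v\|^2).$$

For $v\ne0$, the linear term vanishes for at most one $a$. By compactness of the unit circle, for fixed $\beta\ge1$ and all small $v$,

$$\int_2^3\big[\delta_a(q+v)_+^\beta+\delta_a(q-v)_+^\beta\big]\,da\ge c\|v\|^\beta. \tag{14}$$

The function $\psi(v)-\psi(-v)$ is odd and continuous, so it has a zero on each circle $\|v\|=\delta$. To apply Lemma 3.1, it therefore suffices to find a circle on which

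$$\Theta(v):=\psi(v)+\psi(-v)-2U(q)<0.$$

*Proof of (i).* Take all $b_j$ equal. Near $q$, inclusion–exclusion and (12) give $U=S-I$. Here $S$ is smooth, and $I$ is the integral over $[2,3]$ of $\kappa e^{-a/2}$ times the volume of the overlap. We have $I(q)=0$, and $I$ is nonincreasing in both variables.

The overlap is a lens of volume at least $c(\delta_a)_+^{(d+1)/2}=c(\delta_a)_+^{n/2}$. By (14), for small $\delta=\|v\|$,

$$\Theta(v)\le C(1+\Lambda^{-2})\delta^2-c\,\delta^{n/2}.$$

Since $n<4$, this is negative for small $\delta$.

*Proof of (ii).* Choose the $b_j$ to be an $\varepsilon$-net of $S^{d-1}$, with $\varepsilon=CK^{-1/(d-1)}$. We have

$$\|y-Lb_j\|^2=(\|y\|-L)^2+L\|y\|\,\big\|y/\|y\|-b_j\big\|^2.$$

So the union of the outer balls differs from the shell $\{(\|y\|-L(a))^2<a-\sigma\}$ by a set of volume $O(\varepsilon^2)$. This estimate is uniform near $q$ and for $a\in[2,3]$.

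Replacing the union by the shell gives $U=S-I+O(\varepsilon^2)$. The functions $S,I$ do not depend on $K$. As before, $S$ is smooth, $I(q)=0$, and $I$ is nonincreasing. The overlap is now itself a shell, of volume at least $c(\delta_a)_+$. By (14),

$$\Theta(v)\le C(1+\Lambda^{-2})\delta^2+C\varepsilon^2-c\,\delta,$$

provided $\delta$ and $\delta^2/\Lambda^2$ are small.

Take $A=3C/c$, $\delta=A\varepsilon^2$ and $\Lambda=A\varepsilon$. Then $\delta^2/\Lambda^2=\varepsilon^2$ and $\Theta(v)\le C\varepsilon^2(A^2\varepsilon^2-1)$. This is negative for large $K$. ∎

*Proof of Theorem 1.2.* Part (a) is Theorem 3.3(i), and part (c) is Theorem 2.4. The lower bound in (b) is Theorem 2.5. The upper bound follows from Theorem 3.3(ii) for large $K$. Theorem 3.2 covers the finitely many remaining $K\ge n$, after increasing $C_n$. ∎

**Remark 3.4.** The examples can be written so that conditions (1)–(4) of [9, Theorem 2.4] hold. Take $\gamma_i=-e_2$ and replace $\mu_i$ by $\mu_i+e_2$. This leaves $V$ unchanged, because $W_i=1$. Let $Q$ be a sufficiently small closed convex neighbourhood of the segment found in Lemma 3.1.

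Conditions (1) and (2) hold with $t_i^+=1$. As $z\to\infty$, the coefficients $(a_i,b_i,c_i)$ in condition (3) tend to $(0,0,1)$. In condition (4), both signs are correct and the ratio is asymptotic to $2\sqrt z$. Hence the Archimedean hypothesis cannot be deleted from that theorem when $n\le\max(K,3)$.

## 4. Conclusion

For the models of Definition 1.1, decision-independence of the copula guarantees eventual convexity exactly when $n\ge\max(K+1,4)$. It guarantees eventual convexity for sufficiently small means exactly when $n\ge4$. For each fixed $n\ge4$, the critical size of the means decays polynomially in $K$, with exponent between $1/(n-2)$ and $6/n$.

We have not determined this exponent, and the level $p^*$ in Theorem 2.5 is not explicit. The classification does not cover non-proportional scale matrices or mixing variables that approach $0$ or $\infty$.
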